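# When Is a Moment Criterion for Sample Continuity Also a Criterion for Tightness?

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider all processes on a compact metric space that satisfy a given family of bounds $\mathbb E\,\Phi_i(|X_{s_i}-X_{t_i}|)\le1$. The bounds are assumed to involve every pair of points and to make the processes uniformly Lipschitz in mean. Suppose that the Young functions $\Phi_i$ satisfy a uniform $\nabla_2$ condition, as powers with exponents bounded away from $1$ do. We prove that if each of these processes has a continuous version, then the whole class, normalized at one point, is tight. If a uniform $\Delta_2$ condition also holds, it is enough that each process be bounded. No entropy or majorizing measure condition is assumed.

For the usual increment condition, defined by a metric and one superlinear Young function, both hypotheses are exact. Continuity implies tightness on every compact space if and only if $\nabla_2$ holds, and boundedness implies continuity on every compact space if and only if $\Delta_2$ holds. We deduce a conjecture of Li, Pillai and Wolpert for all moments of order greater than one. We also apply the result to the small jumps of compensated Poisson integrals.

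## 1 Introduction

Let $(T,d)$ be a compact metric space. Throughout, a *Young function* is a convex, strictly increasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(x)/x\to\infty$ as $x\to\infty$. Criteria of Kolmogorov type concern the processes for which

$$\mathbb E\,\Phi\Big(\frac{|X_s-X_t|}{d(s,t)}\Big)\le1,\qquad s\ne t. \tag{1}$$

One may ask whether all these processes are bounded, whether all are continuous, and whether their laws are tight in $C(T)$ once the value at one point is fixed. Limit theorems need the last property.

Li, Pillai & Wolpert (2010) studied when a family of processes satisfies

$$\lim_{\epsilon\to0}\mathbb P\Big(\sup_{t\in T}|X^\epsilon_t|<\delta\Big)=1\qquad\text{for all }\delta>0. \tag{2}$$

They assumed convergence at one point, an entropy condition, and $\mathbb E|X^\epsilon_s-X^\epsilon_t|^\beta\le B_\epsilon d(s,t)^{1+\alpha}$ with $\alpha>0$ and $B_\epsilon\to0$. On $[0,1]$ they gave a counterexample to (2) with the bound $2\min(\epsilon,|s-t|)$, and they conjectured that the stronger bound $B_\epsilon d(s,t)$ is also insufficient. Their example is a failure of tightness, whereas their conjecture amounts to a failure of boundedness. It is thus one case of a general question: when do the three properties coincide?

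Earlier work reaches these properties through the geometry of $T$. Entropy conditions are treated in Ledoux & Talagrand (1991, Chapter 11) and Krätschmer & Urusov (2021). Majorizing measures and their variants give boundedness (Talagrand, 1990; Bednorz, 2006) and moduli of continuity (Kwapień & Rosiński, 2004; Bednorz, 2007). Majorizing measures are necessary when some power $d^p$, $p>1$, is still a metric (Bednorz, 2010), but not in general (Talagrand, 1990). These results therefore do not compare the three properties on an arbitrary space.

In Section 2 we show that, under a $\nabla_2$ condition, continuity implies tightness on every compact space, even when (1) is replaced by a system of two-point moment bounds. To our knowledge this is new already for $\Phi(x)=x^2$. In Section 3 we find exactly the Young functions for which each implication holds, and we return to the conjecture. Section 4 concerns compensated Poisson integrals.

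## 2 Main Result

Fix $t_0\in T$. Let $I$ be any set. For each $i\in I$, let $s_i\neq t_i$ be points of $T$ and let $\Phi_i$ be a Young function. For a real function $f$ and a real process $X$ on $T$, put

$$e_i(f)=\Phi_i(|f(s_i)-f(t_i)|),\qquad \Lambda(X)=\sup_{i\in I}\mathbb E\,e_i(X).$$

Let $\mathcal X$ be the class of processes, on arbitrary probability spaces, with $\Lambda(X)\le1$. Let $\mathcal X_0$ consist of those that vanish at $t_0$. We call these data a *moment system* if every pair of distinct points occurs at least once and, for some constant $b>0$,

$$\mathbb E|X_s-X_t|\le b\,d(s,t)\qquad\text{for all }X\in\mathcal X,\ s,t\in T. \tag{3}$$

Condition (1) is a moment system with $b=\Phi^{-1}(1)$.

Suprema of processes are taken over a countable dense set $T_0\ni t_0$. By (3), the choice of $T_0$ is immaterial. Write

$$\|f\|=\sup_t|f(t)|,\qquad w_r(f)=\sup_{d(s,t)<r}|f(s)-f(t)|.$$

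We use two growth conditions, each required for all $i\in I$ and $x\ge0$.

- $(\nabla_2)$ There are $L>1$ and $A<\infty$ such that $2L\,\Phi_i(x)\le\Phi_i(Lx)+A$.
- $(\Delta_2)$ For each $\lambda>1$ there is $C_\lambda<\infty$ such that $\Phi_i(\lambda x)\le\frac12+C_\lambda\Phi_i(x)$.

For (1), these are equivalent to the classical conditions of the same names on the behaviour of $\Phi$ at infinity. Together they characterize the reflexivity of the Orlicz space $L^\Phi[0,1]$ (Rao & Ren, 1991).

**Theorem 1.** *For a moment system on a compact metric space, consider the following properties.*

- **(B)** *Every $X\in\mathcal X$ is almost surely bounded.*
- **(B′)** *Statement (2) holds whenever $X^\epsilon_{t_0}\to0$ in probability and $X^\epsilon/B_\epsilon\in\mathcal X$ for some positive $B_\epsilon\to0$.*
- **(C)** *Every $X\in\mathcal X$ has a continuous modification.*
- **(T)** *Property (C) holds, and the laws of the members of $\mathcal X_0$ are tight in $C(T)$.*
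- **(U)** *Statement (2) holds whenever $X^\epsilon\in\mathcal X$ and $X^\epsilon_t\to0$ in probability for each $t$.*
- **(M)** $\lim_{r\to0}\sup_{X\in\mathcal X}\mathbb E\,w_r(X)=0$.

*Then:*

1. *Always,* (T) $\Leftrightarrow$ (U) $\Leftrightarrow$ (M) $\Rightarrow$ (C) $\Rightarrow$ (B) $\Leftrightarrow$ (B′).
2. *Under $(\nabla_2)$, property* (C) *implies* (T).
3. *Under $(\nabla_2)$ and $(\Delta_2)$, all six properties are equivalent.*

**Remark 1.** Condition $(\nabla_2)$ holds for every system of bounds $\|X_s-X_t\|_{L^p}\le c(s,t,p)$ whose exponents stay above some $p_0>1$. This includes the subgaussian condition and the Bernstein condition

$$\|X_s-X_t\|_{L^p}\le\sqrt p\,d_2(s,t)+p\,d_\infty(s,t),\qquad p\ge2.$$

If the exponents are also bounded above, then $(\Delta_2)$ holds.

Part 3 also covers the tail condition $\mathbb P(|X_s-X_t|>\lambda d(s,t))\le\lambda^{-p}$, for $p>1$. Up to a constant factor in $X$, this is the system

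$$\lambda^p\,\mathbb E\,\Theta\Big(\frac{|X_s-X_t|}{\lambda d(s,t)}\Big)\le1\quad(\lambda>0),\qquad \Theta(x)=\int_0^x\min(u^p,u^{(p-1)/2})\,du.$$

The theorem is qualitative. It gives neither a rate in (M) nor a geometric test for (B).

The proof uses three lemmas. Call a function $f$ *admissible* if $e(f)=(e_i(f))_{i\in I}$ is bounded. A positive multiple of an admissible function belongs to $\mathcal X$, so admissible functions are Lipschitz by (3). Call a process *simple* if it has finitely many paths, all admissible. If $X\in\mathcal X_0$ and $\mathcal G$ is a finite $\sigma$-field, Jensen's inequality shows that $X^{\mathcal G}_t=\mathbb E[X_t\mid\mathcal G]$ is a simple member of $\mathcal X_0$.

**Lemma 1.** *Let $X\in\mathcal X_0$ and $\mathbb E\|X\|>2h>0$. There is a simple $Y\in\mathcal X_0$ with $\|Y\|=h$ surely and $\mathbb E|Y_t|\le\mathbb E|X_t|$ for all $t$.*

*Proof.* Replacing $X$ by $X^{\mathcal G}$ for a sufficiently fine $\mathcal G$, we may assume that $X$ is simple. Put $R=\|X\|$ and $z=\mathbb E[R\mathbf 1_{\{R\ge h\}}]$, so that $z\ge h$. Consider $Y=hX/R$ under the probability measure $z^{-1}R\mathbf 1_{\{R\ge h\}}\,d\mathbb P$. By convexity, $e_i(Y)\le(h/R)e_i(X)$ on $\{R\ge h\}$. Hence the new expectation of $e_i(Y)$ is at most $(h/z)\mathbb E\,e_i(X)\le1$. The same calculation applies to $|Y_t|$. ∎

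A *mean* is a positive linear functional $m$ on $\ell^\infty(I)$ with $m(1)=1$. The next lemma is the separation argument behind Pietsch's domination theorem. For its use with increment conditions, see Assouad (1969) and Talagrand (1990).

**Lemma 2.** *Let $\mathcal F$ be a set of admissible functions and let $a>0$. If no simple process with paths in $\mathcal F$ has $\Lambda<a$, then some mean satisfies $m(e(f))\ge a$ for all $f\in\mathcal F$.*

*Proof.* We may assume that $\mathcal F\neq\emptyset$. The convex hull of $\{e(f):f\in\mathcal F\}$ misses the open convex set $O=\{g:\sup_i g_i<a\}$. By the Hahn–Banach theorem, a nonzero functional $m$ satisfies $\sup_O m\le m(e(f))$ for all $f\in\mathcal F$. It is positive, because $O$ is stable under subtraction of nonnegative functions. After normalization, $\sup_O m=a$. ∎

The main step turns a failure of tightness into random peaks of fixed height and arbitrarily small cost. For $h>0$ and a finite set $F\subset T$, an *$(h,F)$-spike* is an admissible function $g\ge0$ with $\max_Tg=h$ and $g=0$ on $F$.

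**Lemma 3.** *Suppose that $(\nabla_2)$ holds and* (U) *fails. There is $h>0$ such that, for every finite $F\subset T$ and every $a>0$, some simple process $Y$ whose paths are $(h,F)$-spikes has $\Lambda(Y)<a$.*

*Proof.* Choose a sequence along which (U) fails, and subtract the values at $t_0$. The resulting processes lie in $\mathcal X_0$, and their expected suprema are eventually bounded away from $0$. They tend to $0$ in $L^1$ at each $t$, because the inequality for the pair $(t,t_0)$ gives uniform integrability. By Lemma 1, there are $h>0$ and simple $X^n\in\mathcal X_0$ with

$$\|X^n\|=4h,\qquad \mathbb E|X^n_t|\to0\quad\text{for each }t.$$

Suppose that the conclusion fails for this $h$ and some $F$ and $a$. Lemma 2 gives a mean $m$ such that

$$\mathcal E(g):=m(e(g))\ge a\qquad\text{for every $(h,F)$-spike }g. \tag{4}$$

By the Riesz representation theorem, there is a finite Borel measure $\mu$ on $T$ with

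$$\int\varphi\,d\mu=m\big((\varphi(s_i)+\varphi(t_i))_{i\in I}\big),\qquad\varphi\in C(T).$$

For closed $H\subset T$, let $\chi_H\in\ell^\infty(I)$ be the indicator of $\{i:s_i\in H\text{ or }t_i\in H\}$. Approximating $\mathbf 1_H$ from above by continuous functions gives

$$m(\chi_H)\le\mu(H). \tag{5}$$

Since $X^n$ is simple, expectations are finite sums and commute with $m$. Thus $\mathbb E\,\mathcal E(X^n)\le1$. Also $\mathbb E\int|X^n|\,d\mu\to0$, by (3) and dominated convergence. Call a path $f$ of $X^n$ *good* if

$$\mathcal E(f)\le4,\qquad |f|\le h\ \text{ on }F,\qquad \mu\{|f|\ge h\}\le\theta_n.$$

By Markov's inequality, we can choose $\theta_n\to0$ so that $X^n$ is good with probability at least $1/2$ for all large $n$. Define the closed, nonrandom set

$$H_n=\bigcup_{f\text{ a good path of }X^n}\{|f|\ge3h\}.$$

*Step 1: no point belongs to infinitely many $H_n$.* Suppose that $x$ does. For infinitely many $n$, choose a good path $f_n$ with $|f_n(x)|\ge3h$, and put

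$$g_n=\min\{2h,(|f_n|-h)_+\},\qquad \chi_n=\chi_{\{|f_n|\ge h\}}.$$

Then $g_n(x)=2h$, $g_n=0$ on $F$, and $\mathcal E(g_n)\le4$. The increment of $g_n$ over $(s_i,t_i)$ is zero unless $\chi_n(i)=1$. By (5), $m(\chi_n)\le\theta_n$.

Choose $k$ with $4\cdot2^{-k}<a$, and an integer $J\ge L^k$. Convexity and $k$ applications of $(\nabla_2)$ give a constant $A_k$ such that

$$J\,\Phi_i(y/J)\le L^k\Phi_i(y/L^k)\le2^{-k}\Phi_i(y)+A_k\qquad(i\in I,\ y\ge0). \tag{6}$$

For indices $n_1<\dots<n_J$ from our subsequence, set

$$g=\frac1{2J}\sum_{j=1}^Jg_{n_j},\qquad M_j=\max_{l<j}\,\sup_ie_i(g_{n_l}),\qquad M_1=0.$$

Each $g_{n_j}$ attains its maximum $2h$ at $x$, so $g$ is an $(h,F)$-spike.

Fix $i$ and write $y_l=|g_{n_l}(s_i)-g_{n_l}(t_i)|$. If all the $\chi_{n_j}(i)$ vanish, then $e_i(g)=0$. Otherwise let $j$ be the last index with $\chi_{n_j}(i)=1$. Then $y_l=0$ for $l>j$, and convexity and (6) yield

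$$e_i(g)\le\frac12\Phi_i\Big(\frac{y_j}J\Big)+\frac12\Phi_i\Big(\frac1J\sum_{l<j}y_l\Big)\le\frac{2^{-k}}J\,e_i(g_{n_j})+A_k+M_j.$$

Consequently

$$e(g)\le\sum_{j=1}^J\Big[\frac{2^{-k}}J\,e(g_{n_j})+(A_k+M_j)\chi_{n_j}\Big],$$

and applying $m$ gives

$$\mathcal E(g)\le4\cdot2^{-k}+\sum_{j=1}^J(A_k+M_j)\,\theta_{n_j}.$$

The finite number $M_j$ depends only on $n_1,\dots,n_{j-1}$. We can therefore choose the indices one after another so that the right side is less than $a$. This contradicts (4).

*Step 2: conclusion.* By Step 1 and dominated convergence, $\mu(H_n)\to0$. If $f$ is a good path of $X^n$, then $g=(|f|-3h)_+$ is an $(h,F)$-spike that vanishes outside $H_n$. Hence $e(g)\le e(f)\chi_{H_n}$. By (4) and (5), for large $n$,

$$\frac a2\le\mathbb E\,m\big(e(X^n)\chi_{H_n}\big)=m\big(\mathbb E[e(X^n)]\,\chi_{H_n}\big)\le\mu(H_n).$$

Letting $n\to\infty$ gives a contradiction. ∎

*Proof of Theorem 1.* **Part 1.** Put

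$$S=\sup_{X\in\mathcal X_0}\mathbb E\|X\|.$$

If $S<\infty$, then (B) and (B′) are immediate. If $S=\infty$, Lemma 1 gives simple $Y^k\in\mathcal X_0$ with $\|Y^k\|=4^k$, and the sequence $4^{-k}Y^k$ violates (B′). Now take the $Y^k$ independent, and let the $\varepsilon_k$ be independent random signs, independent of the $Y^k$. The series $X=\sum_{k\ge1}2^{-k}\varepsilon_kY^k$ converges almost surely at each point, and $X\in\mathcal X_0$ by convexity. Reversing $\varepsilon_k$ preserves the law of $X$ and changes $X$ by a function of norm $2^{k+1}$. Thus $\mathbb P(\|X\|\ge2^k)\ge1/2$ for every $k$, and (B) fails. We have shown that

$$\text{(B)}\iff\text{(B′)}\iff S<\infty. \tag{7}$$

The implications (M) $\Rightarrow$ (T) $\Rightarrow$ (U) follow from (3) and the theorems of Arzelà–Ascoli and Prokhorov. Clearly (T) $\Rightarrow$ (C) $\Rightarrow$ (B). It remains to deduce (M) from (U).

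By (U) and Lemma 1,

$$\zeta(\theta):=\sup\Big\{\mathbb E\|X\|:X\in\mathcal X_0,\ \sup_t\mathbb E|X_t|\le\theta\Big\}\longrightarrow0\qquad(\theta\to0).$$

Fix $\theta>0$ and a finite $\theta$-net $F$ of $T$. By uniform integrability, there is a Borel function $\kappa:\mathbb R\to\mathbb R$ with finitely many values, say $J$, such that $\mathbb E|X_t-\kappa(X_t)|\le\theta$ for all $t\in F$ and $X\in\mathcal X_0$.

Given $X\in\mathcal X_0$, let $\mathcal G=\sigma(\kappa(X_t):t\in F)$. Then $\mathbb E|X_t-X^{\mathcal G}_t|$ is at most $2\theta$ on $F$, and hence at most $2(1+b)\theta$ on $T$. Moreover, $(X-X^{\mathcal G})/2\in\mathcal X_0$. On an atom of $\mathcal G$ of probability $p>0$, the path of $X^{\mathcal G}$ has Lipschitz constant at most $b/p$. There are at most $J^{|F|}$ atoms, so

$$\mathbb E\,w_r(X)\le4\zeta\big((1+b)\theta\big)+r\,bJ^{|F|}.$$

The right side does not depend on $X$. Letting $r\to0$ and then $\theta\to0$ proves (M).

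**Part 2.** Suppose that (U) fails, and let $h$ be as in Lemma 3. For $k\ge1$, put $r_k=2^{-k-2}h/b$ and let $F_k$ be a finite $r_k$-net. Choose independent simple processes $Y^k$ whose paths are $(h,F_k)$-spikes, with $\Lambda(Y^k)<2^{-k}$. Set

$$Z_t=\sup_kY^k_t.$$

Since $e_i(Z)\le\sum_ke_i(Y^k)$, we have $Z\in\mathcal X$. By (3), $\mathbb EY^k_t\le br_k$, so $\mathbb P(Y^k_t>h/2)\le2^{-k-1}$ for every $t$.

Choose a maximum point $\tau_k$ of $Y^k$ and a point $\sigma_k\in F_k$ within $r_k$ of it, both as functions of the path $Y^k$. Then $Z_{\tau_k}=h$ and $Y^k_{\sigma_k}=0$. Since $\sigma_k$ is independent of $Y^j$ for $j\ne k$,

$$\mathbb P\big(Z_{\tau_k}-Z_{\sigma_k}\ge h/2\big)\ge1-\sum_{j\ne k}2^{-j-1}\ge\frac12.$$

The variables $\tau_k$ and $\sigma_k$ take finitely many values, so this inequality also holds for every modification of $Z$. Since $d(\tau_k,\sigma_k)\le r_k\to0$ and $T$ is compact, no modification is continuous. Thus (C) fails.

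**Part 3.** Suppose again that (U) fails, and let $\lambda>1$. Apply Lemma 3 with $F=\{t_0\}$ and $a=1/(2C_\lambda)$. By $(\Delta_2)$, the resulting process satisfies $\lambda Y\in\mathcal X_0$. Hence $S\ge\lambda h$ for every $\lambda$, and (B) fails by (7). ∎

## 3 Optimality of the Hypotheses

For the classical condition (1), the growth assumptions are necessary as well as sufficient.

**Theorem 2.** *Let $\Phi$ be a Young function, and let $\mathcal X$ be defined by* (1).

1. (C) *implies* (T) *on every compact metric space if and only if $\Phi$ satisfies $(\nabla_2)$.*
2. (B) *implies* (C) *on every compact metric space if and only if $\Phi$ satisfies $(\Delta_2)$.*

*Consequently,* (B) *implies* (T) *on every compact metric space if and only if $L^\Phi[0,1]$ is reflexive.*

**Remark 2.** For $\Phi(x)=x\log(1+x)$, the proof gives a compact abelian group with an invariant metric on which (1) is a continuity criterion but not a tightness criterion. Part 2 is included to complete the classification, and its ideas are classical. For powers, its positive half is in substance the theorem that $p$-summing operators are $p$-radonifying when $1<p<\infty$ (see Schwartz, 1981). Its negative half imitates the Gaussian sequence $g_n/\sqrt{\log n}$.

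*Proof.* Given $X\in\mathcal X_0$, choose increasing finite $\sigma$-fields $\mathcal G_k$ generating $\sigma(X_t:t\in T_0)$, and write $M^k=X^{\mathcal G_k}$. Then $M^k_t\to X_t$ in $L^1$ for every $t$. Thus $X$ has a continuous modification whenever $(M^k)$ is Cauchy in probability in $C(T)$.

**Part 1.** Sufficiency is part of Theorem 1. Suppose that $(\nabla_2)$ fails, and put $\psi(x)=\Phi(x)/x$, which increases to infinity. For each $n\ge1$ there are arbitrarily large $x_n$ with $\psi(4^nx_n)\le2\psi(x_n)$. Choose such $x_n\ge1$, increasing fast enough that there are powers of two $1=q_0<q_1<q_2<\cdots$ with

$$\psi(4^nx_n)\le q_n\le4\psi(x_n).$$

Put $r_n=4^{-n}/x_n$ and $\ell_n=2^{-n}/x_n$. The upper bound on $q_n$ gives

$$y\le x_n+4\Phi(y)/q_n\qquad(y\ge0). \tag{8}$$

Let $G$ be the product of the cyclic groups of orders $q_n/q_{n-1}$, $n\ge1$. Two points of $G$ are at distance $r_n$ if they first differ in coordinate $n$. Let $G_n(c)$ be the set of points that agree with $c$ in the first $n$ coordinates. It has Haar measure $1/q_n$ and diameter $r_{n+1}$. Give

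$$T=(\mathbb R/\mathbb Z)\times G$$

the maximum of the two metrics, and its Haar probability measure.

*Tightness fails.* Let $(U,V)$ be uniform on $T$, and put

$$X^n(u,c)=\tfrac12\big(1-|u-U|/r_n\big)_+\,\mathbf 1_{\{c\in G_n(V)\}}.$$

We have $\mathbb E|X^n_s-X^n_t|\le d(s,t)/q_n$. When the $G$-coordinates of $s$ and $t$ lie in the same set $G_n(c)$, this holds because the tent function above has total variation $1$. Otherwise it follows from $d(s,t)\ge r_n$ and $\mathbb EX^n_t=r_n/(2q_n)$.

The paths have Lipschitz constant at most $1/r_n=4^nx_n$, and $\Phi(y)\le q_ny$ for $y\le4^nx_n$. Hence $X^n\in\mathcal X$. Since $\mathbb EX^n_t\to0$ and $\|X^n\|=1/2$, property (U) fails.

*Every process is continuous.* For a Lipschitz function $f$, let $R_{n,\ell}f(u,c)$ be its average over $[u,u+\ell]\times G_n(c)$. Write $R_n=R_{n,\ell_n}$, so that $R_nf\to f$ uniformly. We pass from $R_n$ to $R_{n+1}$ by changing one parameter at a time.

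Let $\mathcal E_n(f)$ be the average of $\Phi(|f(v,c)-f(v,c')|/r_n)$, where $(v,c)$ is uniform on $T$ and $c'$ is uniform on $G_{n-1}(c)$. The box $[u,u+\ell_n]\times G_n(c)$ has measure $\ell_n/q_n$, so (8) gives

$$\|R_{n,\ell_n}f-R_{n-1,\ell_n}f\|\le r_n\Big(x_n+\frac4{\ell_n}\mathcal E_n(f)\Big)=4^{-n}+4\cdot2^{-n}\mathcal E_n(f). \tag{9}$$

For simple $X\in\mathcal X$, condition (1) gives $\mathbb E\,\mathcal E_n(X)\le1$.

Next let $f'$ be the derivative in the circle variable, and put $\kappa_n(v)=(1-v/\ell_n)_+-(1-v/\ell_{n+1})_+$ for $v\ge0$. Then

$$(R_{n,\ell_n}f-R_{n,\ell_{n+1}}f)(u,c)=q_n\int_0^{\ell_n}\kappa_n(v)\int_{G_n(c)}f'(u+v,c')\,dc'\,dv.$$

By (8), the absolute value of this expression is at most

$$2^{-n}+4\int_0^{\ell_n}\kappa_n(v)\int_G\Phi\big(|f'(u+v,c')|\big)\,dc'\,dv. \tag{10}$$

The kernels $\kappa_n$ are nonnegative and telescope, so $\sum_{n\ge j}\kappa_n\le\mathbf 1_{[0,\ell_j]}$. Define

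$$Q_j(\varphi)=\sup_u\int_u^{u+\ell_j}\int_G\Phi(|\varphi(v,c)|)\,dc\,dv.$$

Summing (9) over $n>j$ and (10) over $n\ge j$, we obtain for any $X\in\mathcal X_0$

$$\mathbb E\|M^k-R_jM^k\|\le7\cdot2^{-j}+4\,\mathbb E\,Q_j\big((M^k)'\big). \tag{11}$$

The derivatives $(M^k)'$ form a martingale on the product of the probability space with $T$. By (1) and Fatou's lemma, $\mathbb E\int_T\Phi(|(M^k)'|)\le1$, so this martingale is uniformly integrable. Its limit $D$ satisfies $\mathbb E\int_T\Phi(|D|)\le1$. Jensen's inequality and dominated convergence now give

$$\sup_k\mathbb E\,Q_j\big((M^k)'\big)\le\mathbb E\,Q_j(D)\longrightarrow0\qquad(j\to\infty).$$

Thus (11) tends to $0$ uniformly in $k$. For fixed $j$,

$$\mathbb E\|R_j(M^k-M^l)\|\le\frac{q_j}{\ell_j}\int_T\mathbb E|M^k_t-M^l_t|\,dt\longrightarrow0\qquad(k,l\to\infty).$$

Hence $(M^k)$ is Cauchy in probability in $C(T)$, and (C) holds.

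**Part 2.** Assume $(\Delta_2)$ and (B), so that $S<\infty$ by (7). Here $I$ is the set of pairs $s\ne t$. Write $\nabla f(s,t)=(f(s)-f(t))/d(s,t)$. Lemma 2 gives a mean $m$ such that $m(\Phi(|\nabla f|))\ge1$ for every Lipschitz $f$ with $f(t_0)=0$ and $\|f\|>S$. Regard $m$ as a probability measure on the Stone–Čech compactification of the discrete set $I$, to which all bounded functions on $I$ extend. For $\lambda>1$,

$$\mathbb P\big(\|M^k-M^l\|>S/\lambda\big)\le\mathbb E\int\Phi\big(\lambda|\nabla M^k-\nabla M^l|\big)\,dm. \tag{12}$$

Under $\mathbb P\otimes m$, the sequence $\nabla M^k$ is a martingale with $\mathbb E\int\Phi(|\nabla M^k|)\,dm\le1$. It is therefore uniformly integrable, and its limit $D$ has $\Phi(|D|)$ integrable. By $(\Delta_2)$, so is $\Phi(2\lambda|D|)$. Convexity and Jensen's inequality bound the integrands in (12) by averages of conditional expectations of this function, so they are uniformly integrable. They tend to $0$ almost everywhere. Hence (12) tends to $0$ for every $\lambda$, which proves (C).

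Conversely, if $(\Delta_2)$ fails, choose $x_n\uparrow\infty$ with $\Phi(x_n)\ge1$ and $\Phi(2x_n)\ge2^n\Phi(x_n)$. Let $T$ consist of $t_0$ and disjoint sets $F_n$ of $\lceil\Phi(x_n)\rceil$ points each. Put $d(t,t_0)=1/x_n$ on $F_n$, and $d(s,t)=d(s,t_0)+d(t_0,t)$ for $s\ne t$. This space is compact. For $X\in\mathcal X_0$,

$$\sum_{t\in T}\mathbb P(|X_t|>2)\le\sum_n\frac{2\Phi(x_n)}{\Phi(2x_n)}<\infty,$$

so (B) holds by the Borel–Cantelli lemma. Now choose $\tau_n$ uniformly in $F_n$, and let $X$ be the indicator of $\{\tau_1,\tau_2,\dots\}$. It satisfies (1) for pairs containing $t_0$, and hence for all pairs by the triangle inequality for the Orlicz norm. It is discontinuous at $t_0$. Since $T$ is countable, (C) fails. ∎

We can now settle the conjecture mentioned in the introduction, in a form valid on every compact space.

**Corollary 1.** *Let $\beta>1$, and consider families with $X^\epsilon_{t_0}\to0$ in probability and numbers $B_\epsilon\to0$. On any compact metric space, the bound*

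$$\mathbb E|X^\epsilon_s-X^\epsilon_t|^\beta\le B_\epsilon\,d(s,t)$$

*is sufficient for* (2) *if and only if the bound*

$$\mathbb E|X^\epsilon_s-X^\epsilon_t|^\beta\le\min\{B_\epsilon,d(s,t)\}$$

*is sufficient. On $[0,1]$ with its usual metric, neither is sufficient.*

*Proof.* Apply Theorem 1 to $\Phi(x)=x^\beta$ and the metric $d^{1/\beta}$. Sufficiency of the first bound is (B′). Sufficiency of the second follows from (U) and implies (B′). On $[0,1]$, let $U$ be uniform. The example $\frac12\mathbf 1_{\{t<U\le t+\epsilon\}}$ of Li, Pillai & Wolpert satisfies the second bound and violates (2). ∎

The counterexamples supplied by the proof of (7) are simple and vanish at $t_0$. After multiplication by a random sign they are also centered, as the setting of the conjecture requires. The case of the interval can also be extracted from the necessity theorem of Bednorz (2010). The restriction $\beta>1$ is exact there. For $0<\beta\le1$, summing the first bound over a partition of $[0,1]$ gives $\mathbb E\|X^\epsilon-X^\epsilon_{t_0}\|^\beta\le B_\epsilon$.

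Theorem 1 also shows that, under $(\nabla_2)$, a valid continuity criterion of the form (1) can always be weakened in both its modulus and its moment.

**Corollary 2.** *Suppose that $\Phi$ satisfies $(\nabla_2)$ and that every process satisfying* (1) *on the compact space $T$ has a continuous modification. Then the same is true of every process satisfying*

$$\mathbb E\,\Psi\Big(\frac{|X_s-X_t|}{\eta(d(s,t))}\Big)\le1,\qquad s\ne t, \tag{13}$$

*for some concave increasing $\eta$ with $\eta(0+)=0$ and some Young function $\Psi$ such that*

$$\lim_{r\to0}\frac{\eta(r)}r=\infty,\qquad\lim_{x\to\infty}\frac{\Psi(\lambda x)}{\Phi(x)}=0\quad\text{for every }\lambda>0.$$

*Proof.* By Theorem 1, (M) holds. Choose $r_k>0$ with $r_{k+1}\le r_k/2$ and $\sup_{X\in\mathcal X}\mathbb E\,w_{6r_k}(X)<16^{-k}$. Let $F_k\ni t_0$ be increasing finite $r_k$-nets, and take $T_0=\bigcup_kF_k$. Put

$$V_k(f)=\max\{|f(s)-f(t)|:s,t\in F_{k+1},\ d(s,t)\le5r_k\}.$$

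Markov's inequality gives

$$\sup_{X\in\mathcal X}\mathbb P\big(V_k(X)\ge8^{-k}\big)<2^{-k}. \tag{14}$$

Let $\Phi_{[n]}$ equal $\Phi$ on $[0,n]$ and continue along its left tangent at $n$. Let $\mathcal X^{(n)}$ be the class defined by

$$\mathbb E\,\Phi_{[n]}\Big(\frac{|X_s-X_t|}{d(s,t)+1/n}\Big)\le1,\qquad s,t\in T.$$

These classes decrease with $n$. We claim that for each $k$ there is $n_k$ such that $\mathbb P(V_k(X)\ge8^{-k})\le2^{-k}$ throughout $\mathcal X^{(n_k)}$.

Otherwise, choose a counterexample vanishing at $t_0$ in every $\mathcal X^{(n)}$. Their coordinates are bounded in $L^1$, so a subsequence converges in law in $\mathbb R^{T_0}$. By Fatou's lemma and monotone convergence, the limit satisfies (1) on $T_0$. It therefore extends by $L^1$ continuity to a member of $\mathcal X$. Since $\{V_k\ge8^{-k}\}$ is closed, this contradicts (14).

Enlarge $n_k$ so that $n_k\ge4^k$ and the final slope of $\Phi_{[n_k]}$ is at least $2^k$. Define

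$$\eta(r)=\inf_{k\ge1}2^k\Big(r+\frac1{n_k}\Big),\qquad\Psi(x)=\sum_{k\ge1}\Phi_{[n_k]}(2^{-k}x).$$

Then $\eta$ has the stated properties and $\Psi$ is a Young function. Each summand of $\Psi(\lambda x)$ is eventually linear, and is at most $\lambda2^{-k}\Phi(x)$ once $2^k\ge\lambda$. Hence $\Psi(\lambda x)/\Phi(x)\to0$.

If $X$ satisfies (13), then $4^{-k}X\in\mathcal X^{(n_k)}$, so $\mathbb P(V_k(X)\ge2^{-k})\le2^{-k}$. Thus $\sum_kV_k(X)<\infty$ almost surely. Chaining through the nets gives $w_{r_k}(X)\le3\sum_{j\ge k}V_j(X)$, so $X$ is almost surely uniformly continuous on $T_0$. It is also continuous in probability, and therefore has a continuous modification. ∎

## 4 Application: Compensated Poisson Integrals

Let $\Omega$ be a Polish space and $\nu$ a $\sigma$-finite measure on $(-1,1)\times\Omega$. Write $\tilde N$ for the compensated Poisson random measure with intensity $\nu$. Suppose that $uK(t,\omega)$ belongs to $L^2(\nu)$ for each $t\in T$. Omitting the jumps with $|u|<\epsilon$ produces the error

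$$X^\epsilon_t=\iint_{\{0<|u|<\epsilon\}\times\Omega}K(t,\omega)\,u\,\tilde N(du\,d\omega).$$

Li, Pillai & Wolpert (2010) proved (2) on $[0,1]$ from a Hölder bound on each function $K(\cdot,\omega)$. That pointwise bound is the source of their factor $B_\epsilon$. The integrated condition

$$\iint|K(s,\omega)-K(t,\omega)|^2u^2\,\nu(du\,d\omega)\le d(s,t)^2 \tag{15}$$

provides no such factor. Theorem 1 shows that none is needed.

**Proposition 1.** *Let $(T,d)$ be compact. Then* (2) *holds for every $(\Omega,\nu,K)$ satisfying* (15) *if and only if every process with $\mathbb E|X_s-X_t|^2\le d(s,t)^2$ is almost surely bounded.*

*Proof.* Take $\Phi(x)=x^2$. The $L^2$ isometry and (15) give $X^\epsilon\in\mathcal X$, and dominated convergence gives $X^\epsilon_t\to0$ in $L^2$. If (B) holds, then (U) holds by Theorem 1, and (2) follows.

If (B) fails, then (7) and Lemma 1 give $Y^k\in\mathcal X_0$ with $\|Y^k\|=2^k$, defined on finite probability spaces $(\Omega_k,P_k)$. Let $\Omega$ be the disjoint union of these spaces, and put

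$$\nu=\sum_{k\ge1}\delta_{2^{-k}}\otimes P_k,\qquad K(t,\omega)=Y^k_t(\omega)\quad(\omega\in\Omega_k).$$

Condition (15) holds because $\sum_k4^{-k}\le1$. Every jump $uK(\cdot,\omega)$ has norm $1$.

Given $\epsilon$, fix $k$ with $2^{-k}<\epsilon$. Write $X^\epsilon$ as the sum of the jumps from $\Omega_k$ and an independent remainder $R$, which includes their compensator. We have $\|X^\epsilon\|\ge1/2$ if $\|R\|\ge1/2$ and there is no such jump, and also if $\|R\|<1/2$ and there is exactly one. The number of these jumps is Poisson with mean $1$. Hence $\mathbb P(\|X^\epsilon\|\ge1/2)\ge e^{-1}$ for every $\epsilon$. ∎

**Remark 3.** Li, Pillai & Wolpert also asked whether (2) holds on $[0,1]$ under the pointwise bound $|K(s,\omega)-K(t,\omega)|^2\le C(\omega)|s-t|$, with $\iint Cu^2\,d\nu<\infty$. It does, by a direct truncation. Put $B_\epsilon=\iint_{\{|u|<\epsilon\}}Cu^2\,d\nu$, which tends to $0$. Split $X^\epsilon-X^\epsilon_0=Y+Z$ by integrating over $\{Cu^2\le1\}$ and over its complement. Then $\mathbb E\|Z\|\le2B_\epsilon$, while the fourth-moment formula for compensated Poisson integrals gives

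$$\mathbb E|Y_s-Y_t|^4\le(B_\epsilon+3B_\epsilon^2)\,|s-t|^2.$$

Their theorem applies to $Y$ with $\beta=4$ and $\alpha=1$. Since $X^\epsilon_0\to0$ in $L^2$, (2) follows.
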